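# A Rice Formula for the Sampling Rate of Event-Triggered Control under Additive Wiener Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling rate of a stochastic Event-Triggered Control (ETC) loop is usually found by simulation or by gridding the state space. We derive a formula for it. We consider sample-and-hold loops with additive Wiener noise that sample whenever the state has moved by $\epsilon$ in a given norm. Suppose that the trigger is checked continuously, the dynamics are $L$-Lipschitz, and the unsampled loop contracts exponentially in Wasserstein distance, with gain $\gamma$. Then the rate is within $(56+16\gamma)L$ of a stationary average, over the unsampled loop, of the reciprocal mean exit time of a Brownian motion with constant drift. The numerical constants are the same for every dimension, norm and threshold, while the rate grows like $\epsilon^{-2}$. For stable linear periodic ETC with an $\infty$-norm trigger and bounded intersampling times, we prove an analogous formula with a logarithmic dimension factor. For nondegenerate noise and continuously differentiable dynamics, we also find the constant term of the rate as $\epsilon\to0$. In linear loops with isotropic noise and a $p$-norm trigger, it is a positive multiple of $e_p+\operatorname{tr}(A-BK)$, where $e_p$ is the entropy production of the unsampled loop.

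## 1 Introduction

Event-Triggered Control (ETC) and its periodically checked variant (PETC) transmit a measurement only when the state calls for it [1–3]. Their purpose is to save communication, so the first thing to know about a design is how often it samples. This is hard to determine, because the sampling times depend on the state, whose distribution depends in turn on all earlier sampling times.

One line of work avoids this circle by studying loops that regenerate at each event. Examples are impulsively reset processes [1, 4], deadbeat controllers [5], and model-based predictors whose error is reset [6, 7]. An ordinary sample-and-hold loop does not regenerate. Other analytic results concern noise-free planar systems [8, 9].

A second line uses finite abstractions. Gleizer and Mazo [10] bound the smallest average intersampling time of noise-free PETC. Delimpaltadakis, Laurenti and Mazo [11], whose paper is our starting point, bound sampling metrics of stochastic linear PETC with interval Markov chains. Their grid grows exponentially with the dimension. It also has an absorbing state, which the noise eventually reaches, so its bounds on the average intersampling time become trivial over long horizons.

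For open-loop signals, the leading behaviour at small thresholds is known. A smooth scalar signal generates about $\mathrm E|\dot x|/\epsilon$ events per unit time [12], in analogy with Rice's formula for level crossings [13]. For diffusions, the term of order $\epsilon^{-2}$ appears in work on sampling at hitting times [14, 15]. Those are limit theorems at a fixed dimension and horizon.

Here we prove a non-asymptotic formula for the closed loop. Its main ingredient is a stability property of exit times: in any norm and dimension, perturbing a constant drift by at most $v\epsilon$ changes the reciprocal mean exit time from the $\epsilon$-ball by at most $40v$. In [11], Gaussian convexity is used to bound single transition probabilities. We combine it with Brownian scaling and the symmetry of the trigger, which gives estimates that can be summed over any horizon.

Our contributions, all for additive Wiener noise and norm triggers on the full state, are:

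- **Continuous checking.** We give a formula for the sampling rate of Lipschitz loops whose unsampled version contracts in Wasserstein distance. The additive error depends only on the Lipschitz constant and a gain (Theorem 4.1). For stable linear loops with nondegenerate noise, the rate is that of the noise alone, up to an error independent of the threshold (Theorem 4.4).
- **Periodic checking.** For the linear PETC model of [11], assumed stable at the checking period, we give a formula for the long-run frequencies of the intersampling times, and explicit bounds on the rate (Theorems 5.1 and 5.2).
- **The constant term.** For nondegenerate noise and continuously differentiable dynamics, we determine the small-threshold rate up to $o(1)$ (Theorem 6.1).

We are not aware of earlier results of this kind for loops that do not regenerate. The one-step expansion behind Theorem 6.1 is classical in type: compare exit times from small balls [16] and the Onsager–Machlup function [17].

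## 2 Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the trigger norm on $\mathbb R^n$ and its induced matrix norm. Lipschitz constants, written $\operatorname{Lip}$, refer to it. The Euclidean norm is $|\cdot|$. We write $U\le_{st}V$ if $\mathbb P(U>t)\le\mathbb P(V>t)$ for all $t$.

### 2.2 Gaussian Inequalities

Let $Z$ be a centred Gaussian element of a separable Banach space, and let $C$ be a symmetric convex Borel set.

- **(G1) Anderson's inequality** [18]. For every $a$, the map $s\mapsto\mathbb P(Z+sa\in C)$ is nonincreasing on $s\ge0$. If the covariance of a centred Gaussian $Z'$ dominates that of $Z$, then $\mathbb P(Z'\in C)\le\mathbb P(Z\in C)$.
- **(G2) Borell's shift inequality** [19]. If $a$ has Cameron–Martin norm $|a|_H$, then $\mathbb P(Z+a\in C)\ge e^{-|a|_H^2/2}\,\mathbb P(Z\in C)$.
- **(G3) Nazarov's inequality** [20]. If $Z\in\mathbb R^p$ has coordinates of unit variance, $z\in\mathbb R^p$ and $a>0$, then
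$$\mathbb P(Z_j\le z_j+a\ \forall j)-\mathbb P(Z_j\le z_j\ \forall j)\le a\big(\sqrt{2\log p}+2\big).$$

## 3 The Sampling Rate of Stochastic ETC: Framework and Problem Statement

### 3.1 Stochastic ETC Systems

Let $W$ be a standard Wiener process with filtration $(\mathcal F_t)$. Consider
$$d\zeta=F(\zeta,\hat\zeta)\,dt+B_w\,dW,\qquad \hat\zeta(t)=\zeta(t_i)\ \text{ for }t\in[t_i,t_{i+1}),\tag{1}$$
with $t_0=0$ and deterministic $\zeta(0)=x_0$. Put $\Sigma=B_wB_w^\top$ and $f(x)=F(x,x)$. The loop is *linear* if $F(x,y)=Ax+BKy$, and we then write $A_c=A+BK$.

The *continuous trigger* is
$$t_{i+1}=\inf\{t>t_i:\ \|\zeta(t)-\zeta(t_i)\|\ge\epsilon\}.\tag{2}$$
The *periodic trigger*, with checking period $h>0$ and integer $\bar k\ge2$, is
$$t_{i+1}=t_i+h\min\big\{\bar k,\ \inf\{k\ge1:\|\zeta(t_i+kh)-\zeta(t_i)\|>\epsilon\}\big\}.\tag{3}$$
The model of [11] is the linear loop with trigger (3) and the $\infty$-norm.

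The *ideal loop* is the unsampled system $d\xi=f(\xi)dt+B_wdW$, $\xi(0)=x_0$. We denote its transition semigroup by $\mathcal T_t$.

**Assumption 1.** $B_w\ne0$ and $F$ is continuous. For some $L>0$, the map $f$ and all maps $F(\cdot,y)$ are $L$-Lipschitz.

**Assumption 2.** There are $c,\lambda>0$ such that $\operatorname{Lip}(\mathcal T_t\varphi)\le ce^{-\lambda t}\operatorname{Lip}(\varphi)$ for all Lipschitz $\varphi$ and all $t\ge0$. We set $\gamma=2Lc/\lambda$.

By Kantorovich duality, Assumption 2 is exponential contraction in the 1-Wasserstein distance. The ideal loop therefore has a unique invariant law $\mu$ with finite mean, and $\mathcal T_t\varphi(x)\to\int\varphi\,d\mu$ for Lipschitz $\varphi$.

**Remark 1.** A linear loop with $B_w\neq0$ and Hurwitz $A_c$ satisfies both assumptions, with $L=\max(\|A\|,\|A_c\|)$ and $\|e^{A_ct}\|\le ce^{-\lambda t}$. In that case $\mu=\mathcal N(0,P)$, where $A_cP+PA_c^\top+\Sigma=0$. Assumption 2 also holds if $B_w=I$ and $f$ is Lipschitz and strongly dissipative between distant points [21]. This allows multistable dynamics.

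### 3.2 Sampling Metrics

Let $\tau_i=t_{i+1}-t_i$ and $N(T)=\#\{i\ge1:t_i\le T\}$. We write $\tau(x)$ for the intersampling time following the sample $x$, and $\bar\tau(x)=\mathrm E\tau(x)$.

A *sampling rate* $r$ is any limit point of $\mathrm EN(T)/T$ as $T\to\infty$. Its reciprocal measures the long-run average intersampling time. Our statements hold for every such limit point, so the sampled loop need not be ergodic.

### 3.3 Problem Statement

**Problem Statement.** Express $r$ through one-step quantities and the stationary law of a loop without event-triggering. Bound the error uniformly in the threshold, without partitioning the state space.

## 4 The Sampling Rate under Continuous Checking

### 4.1 The Local Rate

For $b\in\mathbb R^n$, define
$$\sigma_b=\inf\{t:\|bt+B_wW(t)\|\ge\epsilon\},\qquad m(b)=\mathrm E\sigma_b,\qquad \rho(b)=1/m(b).$$
Since $B_w\ne0$, we have $0<m(b)<\infty$. By scaling, $\rho(0)=1/(m_*\epsilon^2)$, where $m_*$ is the mean exit time of $B_wW$ from the unit ball. Our main result says that the loop samples at the local rate $\rho(f(x))$.

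**Theorem 4.1.** Consider (1)–(2) under Assumption 1, in any dimension and norm. The following hold for all $\epsilon,T>0$ and all $x_0$.

(a) The expected number of events satisfies
$$\Big|\mathrm EN(T)-\mathrm E\int_0^T\rho(f(\hat\zeta))\,dt\Big|\le40LT+27.$$

(b) Bursts are rare: for every integer $j\ge1$ and every $y>0$,
$$\mathbb P\Big(\int_0^{t_j}\big[\rho(f(\hat\zeta))+16L\big]dt\le j-y\Big)\le e^{-y^2/(16j)}.$$

(c) If Assumption 2 also holds, then
$$\Big|\mathrm EN(T)-\mathrm E\int_0^T\rho(f(\xi))\,dt\Big|\le(56+16\gamma)LT+27,$$
and consequently
$$\Big|\,r-\int\rho(f(x))\,\mu(dx)\Big|\le(56+16\gamma)L.\tag{4}$$

*Proof.* See Appendix 9.2. ∎

The integral in (4) does not involve the event-triggered dynamics. The proof rests on the next lemma.

**Lemma 4.2.** Let $B_w\neq0$ and $v>0$. Let $p$ be progressively measurable with $\|p\|\le v\epsilon$, and let $\tau$ be the first time at which $\|bt+\int_0^tp\,ds+B_wW(t)\|\ge\epsilon$.

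(i) We have $\tau\ge_{st}\eta:=\sigma_b/(1+2v\sigma_b)$. Moreover $1/\mathrm E\eta\le\rho(b)+16v$ and $\mathrm E\eta^2\le8(\mathrm E\eta)^2$. If $b=0$, then $16$ can be replaced by $4$.

(ii) If $\rho(b)\ge40v$, then $(\rho(b)-40v)\,\mathrm E\tau\le1$. In that case, for every finite stopping time $t$,
$$\mathrm E[(\tau-t)^+\mid\mathcal F_t]\le10\,m(b)\,\mathbb 1_{\{\tau>t\}}.$$

The local rate can be estimated directly.

**Proposition 4.3.** Let $B_w\ne0$ and $w^2=\mathrm E\|B_wW(1)\|^2$. Then $\operatorname{Lip}(\rho)\le16/\epsilon$, and
$$\frac{w^2}{15\epsilon^2}\le\rho(0)\le\frac{2w^2}{\epsilon^2},\qquad \max\Big\{\rho(0),\frac{\|b\|}\epsilon\Big\}\le\rho(b)\le\rho(0)+\frac{4\|b\|}{\epsilon}.$$
If $B_w$ is invertible, then also $\rho(b)\le\rho(0)+\frac12|B_w^{-1}b|^2$.

Both statements are proved in Appendix 9.1.

### 4.2 Linear Loops

Proposition 4.3 bounds the contribution of the drift in two ways. One bound is of order $1/\epsilon$, and the other typically grows linearly with $n$. Averaging over a Gaussian law removes both losses.

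**Theorem 4.4.** Consider a linear loop with trigger (2), $B_w\ne0$ and Hurwitz $A_c$. Suppose that $A_cPA_c^\top\preceq\beta\Sigma$, which holds for some $\beta$ whenever $\Sigma\succ0$. Then, for every $\epsilon>0$,
$$\Big|\,r-\frac1{m_*\epsilon^2}\Big|\le(56+16\gamma)L+70\beta.$$

*Proof.* See Appendix 9.2. ∎

**Remark 2.** The dimension enters these error bounds only through $L$, $\gamma$ and $\beta$. These may grow along a family of systems, but need not (Section 7). The numerical constants are not optimized, and the bounds are informative when the loop samples fast compared with its own dynamics.

## 5 The Sampling Rate under Periodic Checking

Consider a linear loop with trigger (3). Define
$$\Phi=e^{Ah},\qquad M_k=I+\int_0^{kh}e^{As}ds\,A_c,\qquad M=M_1,\qquad \Gamma=\int_0^he^{As}\Sigma e^{A^\top s}ds.$$
Assume that $M$ is Schur, meaning that periodic sampling with period $h$ is stable. The stationary covariance $P_h$ of that periodic loop solves $P_h=MP_hM^\top+\Gamma$. Put
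$$\gamma_h=\sum_{j\ge0}\|M^j(M-\Phi)\|,\qquad \delta=(1+\gamma_h)\max_{k<\bar k}\|M_k-I\|.$$

**Theorem 5.1.** Let $M$ be Schur, let the trigger norm be the $\infty$-norm, and let $g:\{h,\dots,\bar kh\}\to[0,1]$ be a reward. For every $\epsilon>0$, $B_w$ and $x_0$,
$$\limsup_{T\to\infty}\Big|\frac1T\,\mathrm E\!\!\sum_{i:\,t_i\le T}\!g(\tau_i)-\int\frac{\mathrm Eg(\tau(x))}{\bar\tau(x)}\,\mathcal N(dx\,|\,0,P_h)\Big|\le42(\bar k-1)\frac\delta h\log(2n\bar k).$$

*Proof.* See Appendix 9.3. ∎

The choice $g=1$ gives the rate, and indicators give the frequency of each intersampling time. With $L$ as in Remark 1, $\delta/h\le(1+\gamma_h)\bar kLe^{\bar khL}$. The error bound is thus independent of the threshold and of the noise.

The next result has a small constant and no factor $\bar k$. For $\Gamma\succ0$, let $d=\max\{|y|:\|y\|\le1\}$ and define
$$a_2^2=\operatorname{tr}\big(\Gamma^{-1}(M-I)P_h(M-I)^\top\big),$$
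$$a_\infty=\big\|\Gamma^{-1/2}(M-I)(zI-M)^{-1}(zI-\Phi)\big\|_{\mathcal H_\infty}.$$

**Theorem 5.2.** Let $M$ be Schur and $(A,B_w)$ controllable. Put $r_0=1/\bar\tau(0)$ and $\bar J=\frac12(a_2+a_\infty d\epsilon)^2$. For every trigger norm and every $\epsilon>0$,
$$r_0\le r\le r_0+\Big(\frac1h-r_0\Big)\big(1-e^{-\bar J}\big).$$

*Proof.* See Appendix 9.3. ∎

The number $r_0$ does not depend on $K$, so no such gain makes the loop sample less often than $r_0$. Evaluating both bounds requires one Lyapunov equation, one $\mathcal H_\infty$ norm, and Gaussian integrals at the single state $x=0$.

## 6 The Constant Term and Entropy Production

Let $B_w$ be square and invertible. We let $\epsilon\to0$ in either of two settings:

- **(C)** The trigger is (2), Assumptions 1 and 2 hold, and the Jacobian $\partial_1F$ with respect to the first argument exists and is continuous.
- **(P)** The loop is linear with Hurwitz $A_c$. The trigger is (3) with $h=\theta\epsilon^2$, where $\theta>0$ and $\bar k$ are fixed.

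Let $S$ be the first sampling time of $B_wW$ for $\epsilon=1$, with $h=\theta$ in setting (P). Define
$$m_*=\mathrm ES,\qquad Q=-2\,\mathrm E\Big[S\int_0^SW\,dW^\top\Big].$$
These depend only on the noise and the trigger. Write $u(x)=B_w^{-1}f(x)$ and $\tilde A(x)=B_w^{-1}\partial_1F(x,x)B_w$.

**Theorem 6.1.** In settings (C) and (P), for a fixed loop with invertible $B_w$,
$$r=\frac1{m_*\epsilon^2}+\frac1{2m_*^2}\int\big[u^\top Qu+\operatorname{tr}(\tilde AQ)\big]\,d\mu+o(1)\qquad(\epsilon\to0).$$

For a linear ideal loop, the *entropy production* [22] is
$$e_p=2\int\big|B_w^{-1}\big(A_c+\tfrac12\Sigma P^{-1}\big)x\big|^2\mu(dx).$$
It vanishes exactly when the stationary ideal loop is reversible in time.

**Corollary 6.2.** In Theorem 6.1, let the loop be linear with $B_w=sI$, $s>0$. Let the norm be invariant under signed permutations of the coordinates, as every $p$-norm is. Then $Q=qI$ with $q>0$, and
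$$r=\frac1{m_*\epsilon^2}+\kappa\big(e_p+\operatorname{tr}(A-BK)\big)+o(1),\qquad\kappa=\frac q{4m_*^2}.$$
For the continuous Euclidean trigger, this reads
$$r=\frac{ns^2}{\epsilon^2}+\frac{e_p+\operatorname{tr}(A-BK)}{2(n+2)}+o(1).$$

Both statements are proved in Appendix 9.4.

In this setting, compare two gains with the same sum of closed-loop poles. The one with smaller entropy production samples less at all sufficiently small thresholds.

**Remark 3.** An error of order $L$ in (4) is unavoidable for any formula based only on the ideal loop. Take the scalar loops with $B_w=1$, $A_c=-\lambda$ and $A=\pm\lambda$. They share the ideal loop, and both have $L=\lambda$ and $\gamma=2$. By Corollary 6.2, their rates differ by $2L/3+o(1)$.

## 7 Examples

**A network of any size.** Take the continuous $\infty$-norm trigger, $B_w=I$, and $A_c=-(\lambda+a)I+a\Pi$, where $\Pi$ is the cyclic shift and $a,\lambda>0$. Suppose that $\|A\|\le L:=\lambda+2a$.

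The matrix $e^{A_ct}$ has norm at most $e^{-\lambda t}$ in both the $\infty$-norm and the Euclidean norm. We may therefore take $\gamma=2L/\lambda$ and $\beta=L^2/(2\lambda)$. Theorem 4.4 gives, for every $n$ and $\epsilon$,
$$\Big|\,r-\frac1{\epsilon^2\int_0^\infty G_1(t)^n\,dt}\Big|\le56L+\frac{67L^2}\lambda,$$
where $G_1(t)$ is the probability that a scalar Wiener process stays in $(-1,1)$ up to time $t$. One scalar integral thus replaces an $n$-dimensional grid.

**The system of [11].** Here
$$A=\begin{bmatrix}-4&3\\-2&1\end{bmatrix},\quad A_c=\begin{bmatrix}-6&6\\-2&1\end{bmatrix},\quad B_w=2.5I,\quad P=\frac{6.25}{60}\begin{bmatrix}43&38\\38&46\end{bmatrix}.$$
We obtain $e_p=64/5$ and $\operatorname{tr}(A-BK)=-1$. The constant term in Corollary 6.2 is $59\kappa/5$. For the continuous Euclidean trigger, $r=12.5/\epsilon^2+59/40+o(1)$.

The values used in [11] are $\epsilon=0.25$, $h=0.006$ and $\bar k=3$. At these values Theorem 5.1 is too coarse to be informative, and Theorem 5.2 is the one to use. To leading order in $h$, $a_2\approx0.23$, $a_\infty\approx0.27$ and $\bar J\approx0.054$. This places $hr$ in an interval of length at most about $0.035$. These last figures are indicative and are not certified.

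## 8 Conclusion

We have expressed the sampling rate of stochastic ETC, up to an explicit additive error, through one-step exit times and the stationary law of a loop without event-triggering. Under continuous checking, the result covers nonlinear Lipschitz loops that contract in Wasserstein distance, with numerical constants independent of dimension and norm. Under periodic checking, it covers stable linear loops with the $\infty$-norm trigger. For nondegenerate noise, we have also determined the constant term at small thresholds.

Three questions remain open: a) whether the dependence on $\bar k$ in Theorem 5.1 can be removed, b) whether (4) extends to state-dependent noise, and c) what replaces it when only an output is monitored.

## 9 Appendix

### 9.1 Technical Lemmas and Proof of Proposition 4.3

Fix $b$. Write $X_t=bt+B_wW(t)$, $X_t^*=\sup_{s\le t}\|X_s\|$ and $G_b(t)=\mathbb P(\sigma_b>t)=\mathbb P(X_t^*<\epsilon)$.

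**Lemma 9.1.**

(i) $\mathbb P(X^*_t<a\epsilon)\le G_b(t/a^2)$ for $a\ge1$. The reverse inequality holds for $0<a\le1$.

(ii) $\mathrm E\sigma_b^2\le8m(b)^2$ and $\mathrm E\sigma_0^2\le2m(0)^2$.

(iii) For $z>0$, $\int_0^\infty e^{-zt}G_0(t)\,dt\ge1/(\rho(0)+z)$. Equivalently, $\mathrm Ee^{-z\sigma_0}\le1/(1+zm(0))$.

*Proof.* (i) The process $X_{a^2s}/a$ has the law of $abs+B_wW(s)$. Hence $\mathbb P(X_t^*<a\epsilon)=G_{ab}(t/a^2)$. Now apply (G1) on path space.

(ii) On $\{\sigma_b>t\}$, surviving for a further time $s$ requires the increments of $X$ after $t$ to stay below $2\epsilon$ in norm. By (i), this has conditional probability at most $G_b(s/4)$. Hence $\mathrm E(\sigma_b-t)^+\le4m(b)G_b(t)$. The first claim follows from $\mathrm E\sigma_b^2=2\int_0^\infty\mathrm E(\sigma_b-t)^+dt$.

For $b=0$, the path after $t$ is a shifted centred Gaussian process. So (G1) gives $G_0(t+s)\le G_0(t)G_0(s)$, the "new better than used" property of [23]. Thus $\int_t^\infty G_0\le m(0)G_0(t)$, and the second claim follows in the same way.

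(iii) Call the integral $U$. Then
$$m(0)-U=\int_0^\infty ze^{-zt}\int_t^\infty G_0(s)\,ds\,dt\le z\,m(0)\,U.$$
Finally, $\mathrm Ee^{-z\sigma_0}=1-zU$. ∎

**Proof of Lemma 4.2.** Write $m=m(b)$, $\sigma=\sigma_b$ and $G=G_b$. Up to time $t$, the perturbation moves the path by at most $vt\epsilon$.

(i) For $t<1/(2v)$, Lemma 9.1(i) gives
$$\mathbb P(\tau>t)\ge\mathbb P\big(X^*_t<(1-vt)\epsilon\big)\ge G\Big(\frac t{(1-vt)^2}\Big)\ge G\Big(\frac t{1-2vt}\Big)=\mathbb P(\eta>t).$$
Since $\eta<1/(2v)$, this proves $\tau\ge_{st}\eta$.

By Cauchy–Schwarz, $m^2\le\mathrm E\eta\,(m+2v\mathrm E\sigma^2)$. Lemma 9.1(ii) then gives both bounds on $1/\mathrm E\eta$.

For the second moment, let $\chi=\eta/\mathrm E\eta$. As a function of $\sigma$, the difference $\sigma/m-\chi$ changes sign once, from negative to positive. It has mean zero, and $\sigma/m+\chi$ is increasing. Their product therefore has nonnegative mean, so $\mathrm E\chi^2\le\mathrm E\sigma^2/m^2\le8$.

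(ii) Here $vm\le1/40$. Put $s_0=1/(2v)$. On $\{\tau>t\}$, surviving for a further time $s\le s_0$ requires the increments of $X$ to stay below $(2+vs)\epsilon\le\frac52\epsilon$. This has conditional probability at most $G(4s/25)$. Hence, on $\{\tau>t\}$,
$$\mathrm E[(\tau-t)\wedge s_0\mid\mathcal F_t]\le\tfrac{25}4m,\qquad\mathbb P(\tau>t+s_0\mid\mathcal F_t)\le\tfrac{25}2vm\le\tfrac5{16}.$$
Summing over consecutive intervals of length $s_0$ bounds the mean residual time by $\frac{100}{11}m\le10m$. In particular, $\mathrm E\tau^2\le20m\,\mathrm E\tau<\infty$.

Next let $\psi(t)=t/(1+vt)^2$. Lemma 9.1(i) gives $\mathbb P(\tau>t)\le\mathbb P(X_t^*<(1+vt)\epsilon)\le G(\psi(t))$. On $[0,1/v]$,
$$\psi'(t)=\frac{1-vt}{(1+vt)^{3}}\ge\max\{0,\,1-4vt\}.$$
Therefore
$$m\ge\int_0^{1/v}\mathbb P(\tau>t)\psi'(t)\,dt\ge\int_0^\infty\mathbb P(\tau>t)(1-4vt)\,dt=\mathrm E\tau-2v\mathrm E\tau^2\ge(1-40vm)\,\mathrm E\tau.$$
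Dividing by $m$ completes the proof. ∎

**Proof of Proposition 4.3.** Apply Lemma 4.2(i) with the constant perturbation $p=b'-b$. This gives $\rho(b')\le\rho(b)+16\|b'-b\|/\epsilon$, with constant $4$ when $b=0$.

The inequality $\rho(b)\ge\rho(0)$ follows from (G1). Optional stopping gives $\mathrm EX_{\sigma_b}=m(b)\,b$, so $m(b)\|b\|\le\epsilon$.

For invertible $B_w$, (G2) gives $G_b(t)\ge e^{-zt}G_0(t)$ with $z=|B_w^{-1}b|^2/2$. Lemma 9.1(iii) yields $\rho(b)\le\rho(0)+z$.

Doob's inequality gives $1-G_0(t)\le tw^2/\epsilon^2$. Integrating, $m(0)\ge\epsilon^2/(2w^2)$.

Finally, let $N_0$ count the events that (2) generates from $B_wW$ up to time $m(0)$. Markov's inequality and Lemma 9.1(iii), with $z=1/m(0)$, give $\mathbb P(N_0\ge j)\le e\,2^{-j}$. Hence
$$m(0)w^2=\mathrm E\|B_wW(m(0))\|^2\le\epsilon^2\,\mathrm E(N_0+1)^2\le(1+5e)\epsilon^2\le15\epsilon^2.\qquad∎$$

### 9.2 Proofs of Theorems 4.1 and 4.4

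Under (2) and Assumption 1, $\|F(\zeta,\hat\zeta)-f(\zeta)\|\le2L\epsilon$. By Gronwall's inequality, the path is bounded and uniformly continuous on bounded time intervals, and its supremum there has all moments. In particular $t_i\to\infty$.

**Lemma 9.2.** Under Assumptions 1 and 2, for every Lipschitz $\varphi$,
$$|\mathrm E\varphi(\zeta(t))-\mathcal T_t\varphi(x_0)|\le\gamma\epsilon\operatorname{Lip}(\varphi).$$
Moreover, $\mathrm E\|\zeta(t)\|^4$ is bounded uniformly in $t\ge0$ and $\epsilon\le1$.

*Proof.* Split $[0,t]$ at the points $s_j=j\Delta$, and put $\varphi_j=\mathcal T_{t-s_j}\varphi$. Then $\varphi(\zeta(t))-\mathcal T_t\varphi(x_0)=\sum_jD_j$, where
$$D_j=\varphi_{j+1}(\zeta(s_{j+1}))-\varphi_j(\zeta(s_j)).$$
Let $\xi_j$ be the state at $s_{j+1}$ of the ideal loop started from $\zeta(s_j)$ with the same noise. Then $\mathrm E[\varphi_{j+1}(\xi_j)\mid\mathcal F_{s_j}]=\varphi_j(\zeta(s_j))$. Gronwall's inequality gives $\|\zeta(s_{j+1})-\xi_j\|\le2L\epsilon\Delta e^{L\Delta}$. Thus
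$$|\mathrm ED_j|\le ce^{-\lambda(t-s_{j+1})}\operatorname{Lip}(\varphi)\,2L\epsilon\Delta e^{L\Delta}.$$
Summing and letting $\Delta\to0$ proves the first claim.

For the second, take $\varphi=\|\cdot\|$ and $\Delta=t/\lceil t\rceil$. The point $\xi_j$ differs from the noise-free solution, which is $\mathcal F_{s_j}$-measurable, by at most $e^L\sup_{s\le1}\|B_w(W(s_j+s)-W(s_j))\|$. Hence the $L^4$ norm of $D_j$ is at most a constant times $e^{-\lambda(t-s_{j+1})}$. These norms have a bounded sum, and $\mathcal T_t\varphi(x_0)$ is bounded in $t$. ∎

**Proof of Theorem 4.1.** Put $\rho_i=\rho(f(\zeta(t_i)))$ and $N=N(T)$. Conditionally on $\mathcal F_{t_i}$, Lemma 4.2 applies to $\tau_i$ with $b=f(\zeta(t_i))$ and $v=L$. The perturbation is $F(\zeta,\hat\zeta)-f(\hat\zeta)$, extended by zero after $t_{i+1}$.

(a) By Lemma 4.2(ii),
$$\mathrm E\int_0^T\big[\rho(f(\hat\zeta))-40L\big]dt\le\mathrm E\sum_{i\ge0}\mathbb 1_{\{t_i\le T\}}(\rho_i-40L)^+\tau_i\le\mathrm EN+1.$$

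For the other direction, let $\tilde\tau_i=\tau_i\wedge\frac1{2L}$. Since $\eta<\frac1{2L}$, Lemma 4.2(i) gives $(\rho_i+16L)\,\mathrm E[\tilde\tau_i\mid\mathcal F_{t_i}]\ge1$. Summing over $t_i\le T$,
$$\mathrm EN+1\le\mathrm E\int_0^T\big[\rho(f(\hat\zeta))+16L\big]dt+\mathrm E\big[(\rho_N+16L)(t_N+\tilde\tau_N-T)^+\big].$$
Condition the last term on $\mathcal F_T$. If $\rho_N\ge40L$, Lemma 4.2(ii) bounds it by $10(\rho_N+16L)/\rho_N\le14$. Otherwise it is at most $56L/(2L)=28$. This proves (a).

(b) Let $Z_i=(\rho_i+16L)\tau_i$. Conditionally on $\mathcal F_{t_i}$, it dominates a nonnegative variable with mean $1$ and second moment at most $8$. Hence, for $s>0$,
$$\mathrm E[e^{-sZ_i}\mid\mathcal F_{t_i}]\le1-s+4s^2\le e^{-s+4s^2}.$$
It follows that $\mathbb P(\sum_{i<j}Z_i\le j-y)\le e^{-sy+4s^2j}$. Take $s=y/(8j)$.

(c) The function $\rho\circ f$ is $(16L/\epsilon)$-Lipschitz. Replacing $\hat\zeta$ by $\zeta$ in (a) costs at most $16LT$. By Lemma 9.2, replacing $\zeta$ by $\xi$ costs at most $16\gamma LT$. Dividing by $T$ and letting $T\to\infty$ gives (4). ∎

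**Proof of Theorem 4.4.** Let $b\sim\mathcal N(0,A_cPA_c^\top)$ be independent of $W$. By (4) and $\rho(b)\ge\rho(0)$, it suffices to show that $\mathrm E\rho(b)-\rho(0)\le70\beta$.

On $[0,t]$, the kernel $t\min(s,s')-ss'$ is positive semidefinite, since it is a multiple of the Brownian bridge covariance. So the covariance of $bs+B_wW(s)$ is dominated by that of $\sqrt{1+\beta t}\,B_wW(s)$. By (G1) and scaling,
$$\mathrm EG_b(t)\ge G_0(t+\beta t^2).$$
The positive solution of $t+\beta t^2=\sigma_0$ is at least $\sigma_0-\beta\sigma_0^2$. Integrating in $t$ and using Lemma 9.1(ii),
$$\mathrm E[m(0)-m(b)]\le2\beta m(0)^2.\tag{5}$$
The quantity inside this expectation is nonnegative. We now split according to the size of $b$ and use Proposition 4.3.

If $\|b\|\le\epsilon\rho(0)$, then $\rho(b)\le5\rho(0)$, and so $\rho(b)-\rho(0)\le5\rho(0)^2(m(0)-m(b))$. By (5), this case contributes at most $10\beta$.

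Otherwise, $\rho(b)-\rho(0)\le4\|b\|/\epsilon\le4m(0)\|b\|^2/\epsilon^2$. By (G1), $\mathrm E\|b\|^2\le\beta w^2$. Since $m(0)w^2\le15\epsilon^2$, this case contributes at most $60\beta$. ∎

### 9.3 Proofs of Statements from Section 5

The following lemma is a dilation form of Nazarov's bound; compare [24].

**Lemma 9.3.** Let $Y$ be the largest absolute value of $p$ centred jointly Gaussian variables. For $t,a>0$,
$$\mathbb P\big(t<Y\le(1+a)t\big)\le7a\log(2p).$$

*Proof.* Discard variables of zero variance, normalize the others, and include both signs. This gives at most $2p$ standard normal variables with thresholds $z_j>0$, each to be raised to $(1+a)z_j$. Put $D=\sqrt{2\log(2p)}>1.17$.

By (G3), the thresholds $z_j\le D$ contribute at most $aD(D+2)$. By a union bound, the others contribute at most $2p\cdot aDe^{-D^2/2}/\sqrt{2\pi}\le0.4aD$. The total is at most $3.1aD^2\le7a\log(2p)$. ∎

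Both theorems use two further facts. First, let $\psi_g(x)=\mathrm Eg(\tau(x))/\bar\tau(x)\in[0,1/h]$. The variables $g(\tau_i)$ and $\psi_g(\zeta(t_i))\tau_i$ have the same conditional mean given $\mathcal F_{t_i}$. Hence
$$\Big|\mathrm E\sum_{t_i\le T}g(\tau_i)-\mathrm E\int_0^T\psi_g(\hat\zeta)\,dt\Big|\le\bar k.\tag{6}$$

Second, let $x_k=\zeta(kh)$, $\hat x_k=\hat\zeta(kh)$ and $e_k=x_k-\hat x_k$. Then $\|e_k\|\le\epsilon$, and
$$x_{k+1}=Mx_k-(M-\Phi)e_k+w_k,$$
with independent $w_k\sim\mathcal N(0,\Gamma)$. Let $y_{k+1}=My_k+w_k$, with an independent $y_0\sim\mathcal N(0,P_h)$. Every $y_k$ has law $\mathcal N(0,P_h)$, and
$$\hat x_k=y_k+M^k(x_0-y_0)-e_k-\sum_{j<k}M^{k-1-j}(M-\Phi)e_j.\tag{7}$$
The terms containing $e$ have total norm at most $(1+\gamma_h)\epsilon$. Their transfer function is $-(zI-M)^{-1}(zI-\Phi)$.

**Proof of Theorem 5.1.** The bound is trivial if $\delta\ge1/3$. Otherwise fix $\delta'\in(\delta,1/3)$.

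Starting from a sample $x$, the error after $k$ checks is $(M_k-I)x+v_k$, where $(v_k)$ is centred Gaussian and does not depend on $x$. Let $\tau_\pm(y)$ be the intersampling times for the thresholds $(1\pm\delta')\epsilon$. Suppose that
$$\max_{k<\bar k}\|(M_k-I)(x-y)\|\le\delta'\epsilon.\tag{8}$$
With a common $(v_k)$, both $\tau(x)$ and $\tau(y)$ then lie in $[\tau_-(y),\tau_+(y)]$.

Put $V(y)=\mathrm E[\tau_+(y)-\tau_-(y)]/h$. The expected rewards at $x$ and $y$ differ by at most $V(y)$. So do the numbers $\bar\tau(x)/h$ and $\bar\tau(y)/h$, which are at least $1$. Hence
$$|\psi_g(x)-\psi_g(y)|\le2V(y)/h.$$

Now let $y\sim\mathcal N(0,P_h)$ be independent of $(v_k)$. Then
$$\mathrm EV(y)=\sum_{k=1}^{\bar k-1}\mathbb P\Big((1-\delta')\epsilon<\max_{j\le k}\|(M_j-I)y+v_j\|\le(1+\delta')\epsilon\Big).$$
Apply Lemma 9.3 with $a=2\delta'/(1-\delta')\le3\delta'$. It bounds this sum by $21(\bar k-1)\delta'\log(2n\bar k)$.

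By (7), the pair $(\hat x_k,y_k)$ satisfies (8) with probability tending to one. Combine these bounds with (6), and let $\delta'\downarrow\delta$. ∎

**Proof of Theorem 5.2.** After a sample $x$, the error follows $e_{k+1}=\Phi e_k+(M-I)x+w_k$, $e_0=0$, until the next event. Let
$$G_k(x)=\mathbb P(\tau(x)>kh),\qquad J(x)=\tfrac12|\Gamma^{-1/2}(M-I)x|^2.$$
For $k<\bar k$, survival means that $(w_j+(M-I)x)_{j<k}$ lies in a fixed symmetric convex set. By (G1) and (G2),
$$e^{-kJ(x)}G_k(0)\le G_k(x)\le G_k(0).$$
For $k\ge\bar k$, all three terms vanish. As in Lemma 9.1(ii), (G1) also gives $G_{j+k}(0)\le G_j(0)G_k(0)$.

Put $\ell=\sum_{k\ge0}G_k(0)=1/(hr_0)$, $z=e^{-J(x)}$ and $U=\sum_{k\ge0}z^kG_k(0)$. Then
$$\ell-U=(1-z)\sum_{j\ge0}z^j\sum_{k>j}G_k(0)\le(1-z)(\ell-1)U.$$
Since $U\le\bar\tau(x)/h\le\ell$, we obtain
$$r_0\le\frac1{\bar\tau(x)}\le r_0+\Big(\frac1h-r_0\Big)\big(1-e^{-J(x)}\big).\tag{9}$$

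Apply Minkowski's inequality to (7), using $|e_k|\le d\epsilon$ and the fact that the $\mathcal H_\infty$ norm bounds the $\ell_2$ gain on every finite horizon. This gives
$$\limsup_{p\to\infty}\frac1p\sum_{k<p}\mathrm EJ(\hat x_k)\le\bar J.$$
The theorem follows from (6) with $g=1$, from (9), and from the concavity of $1-e^{-J}$. ∎

### 9.4 Proofs of Statements from Section 6

**Proof of Theorem 6.1.** Put $\varphi_\epsilon(x)=1/\bar\tau(x)-1/(m_*\epsilon^2)$.

*Step 1: the local expansion.* Until the first event after the sample $x$, the process $B_w^{-1}(\zeta(\epsilon^2s)-x)/\epsilon$ is a Wiener process with the added drift
$$a(y)=\epsilon B_w^{-1}F(x+\epsilon B_wy,\,x)=\epsilon u+\epsilon^2\tilde Ay+o(\epsilon^2).$$
In setting (C), the remainder is uniform for $\|B_wy\|\le1$ and bounded $x$. In setting (P), it is zero. Girsanov's theorem gives
$$\bar\tau(x)=\epsilon^2\,\mathrm E[Se^Y],\qquad Y=\int_0^Sa(W)^\top dW-\frac12\int_0^S|a(W)|^2ds.$$

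We check the integrability needed to expand $e^Y$. In (C), $S$ has an exponential moment and $\int_0^S|a|^2ds\le C\epsilon^2S$. In (P), $S\le\theta\bar k$ and $\int_0^S|a|^2ds\le C\epsilon^2(1+\sup_{s\le\theta\bar k}|W(s)|^2)$. In both cases, for each fixed $p$ and small $\epsilon$, $\mathrm Ee^{p|Y|}$ is bounded, and in $L^p$
$$Y=\epsilon u^\top W(S)+\epsilon^2\int_0^S(\tilde AW)^\top dW-\frac{\epsilon^2}2|u|^2S+o(\epsilon^2).$$
Hence $e^Y$ may be replaced by $1+Y+Y^2/2$, at a cost $O(\epsilon^3)$ in $\mathrm E[Se^Y]$.

The term of order $\epsilon$ vanishes, by the symmetry $W\mapsto-W$. Itô's formula gives
$$(u^\top W(S))^2-|u|^2S=2u^\top\Big(\int_0^SW\,dW^\top\Big)u.$$
Therefore
$$\mathrm E[Se^Y]=m_*-\frac{\epsilon^2}2\big[u^\top Qu+\operatorname{tr}(\tilde AQ)\big]+o(\epsilon^2).$$
It follows that $\varphi_\epsilon$ converges locally uniformly to the continuous function $\varphi=[u^\top Qu+\operatorname{tr}(\tilde AQ)]/(2m_*^2)$.

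*Step 2: domination.* For small $\epsilon$, $|\varphi_\epsilon(x)|\le C(1+|x|^2)$. In (C), Lemma 4.2 and Proposition 4.3 give $|\varphi_\epsilon(x)|\le40L+|u(x)|^2/2$. In (P), (9) gives $0\le\varphi_\epsilon(x)-\varphi_\epsilon(0)\le J(x)/h\le C|x|^2$.

*Step 3: averaging.* For small $\epsilon$, the difference $\mathrm EN(T)-\mathrm E\int_0^Tdt/\bar\tau(\hat\zeta)$ is bounded in $T$. In (P), this is (6). In (C), we have
$$\mathrm EN(T)+1=\mathrm E\sum_{t_i\le T}\frac{\tau_i}{\bar\tau(\zeta(t_i))}.$$
Once $\rho(0)\ge40L$, Lemma 4.2 bounds the expected part of this sum after time $T$ by $14$.

Thus $r-1/(m_*\epsilon^2)$ is a limit point of $\int\varphi_\epsilon\,d\nu_{\epsilon,T}$ as $T\to\infty$, where $\nu_{\epsilon,T}$ is the law of $\hat\zeta$ averaged over $[0,T]$.

These laws have uniformly bounded fourth moments. They approach $\mu$ in 1-Wasserstein distance as $T\to\infty$ and then $\epsilon\to0$. In (C), both facts follow from Lemma 9.2. In (P), they follow from (7). Indeed, $M=I+hA_c+O(h^2)$, $M-\Phi=O(h)$ and $\Gamma=h\Sigma+O(h^2)$. So for small $h$ the matrix $M$ is Schur and $\gamma_h$ is bounded, and $P_h\to P$.

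Steps 1 and 2 now give $r-1/(m_*\epsilon^2)\to\int\varphi\,d\mu$. ∎

**Proof of Corollary 6.2.** The matrix $Q$ commutes with all signed permutations, so $Q=qI$. By Itô's formula and optional stopping,
$$q=\mathrm E\big[S(S-W_1(S)^2)\big]=\int_0^\infty\mathrm E\big[(t-W_1(t)^2)\,\mathbb 1_{\{S>t\}}\big]dt.$$
Given $W_1(t)=z$, the path is a centred Gaussian process shifted by a multiple of $z$. By (G1), the conditional probability of $\{S>t\}$ is even in $z$ and nonincreasing in $|z|$. The integrand is therefore nonnegative.

It is positive when this probability is not constant in $z$. That is the case for all $t>0$ in (C), and for $\theta<t<2\theta$ in (P). Hence $q>0$.

The Lyapunov equation gives $\operatorname{tr}(\Sigma P^{-1})=-2\operatorname{tr}A_c$. Expanding the square in the definition of $e_p$ then gives $e_p=2\int|u|^2d\mu+\operatorname{tr}A_c$. Substituting this into Theorem 6.1 proves the first formula.

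For the continuous Euclidean trigger, $m_*=1/(ns^2)$, and $\kappa$ does not depend on $s$. Take $s=1$ and stop the martingale $|W|^4-2(n+2)t|W|^2+n(n+2)t^2$ at $S$. This gives $\mathrm ES^2=(n+4)/(n^2(n+2))$. Hence
$$q=\mathrm ES^2-\frac{\mathrm ES}n=\frac2{n^2(n+2)},\qquad\kappa=\frac1{2(n+2)}.\qquad∎$$
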